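\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rsus}{R_{\mathrm{sus}}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tTheta}{\widetilde\Theta}

\title{\textbf{Learning to Select Content from Disengagement Alone}}
\author{Claude}
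\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An app that trades revenue against user satisfaction sees only one side of the trade. It records revenue, but satisfaction is hidden, accumulates over the whole relationship, and shows up only in how often the user returns. Existing algorithms for the content selection model of Calvano, Haghtalab, Vitercik and Zhao assume that the effect of every piece of content is known.

We study this model for a single user who is never reset. The revenues and effects of $K$ pieces of content are random and unknown, as is the user's behavior, and satisfaction is never observed. We assume that demand saturates, that the user eventually returns, and that the app knows one item that pleases the user by a margin $\rho$.

We obtain two sets of results. First, a polynomial-time algorithm has regret $\tO(\sqrt{KT}/\rho)$ over long horizons $T$, against an optimal policy that knows the model and observes satisfaction. The bound does not depend on friction. It holds whenever demand is not constant and the app is not indifferent between sustaining and exhausting the user's goodwill. Without this condition the regret is $\tO(T^{2/3})$. The analysis uses a new bound, proved by a graph girth argument, on the number of times that optimism can be refuted by measurements with two variables each.

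Second, both rates are optimal up to logarithms, even for an app that observes satisfaction exactly. If the pleasing item is not identified in advance, however, regret can be exponential in $K$. For these rates, the whole value of measuring satisfaction lies in certifying one good piece of content.
\end{abstract}

\section{Introduction}

Content that earns money today can drive a user away tomorrow. Calvano, Haghtalab, Vitercik and Zhao \cite{CHVZ} model this tension by extending the multi-armed bandit problem. Each piece of content produces a revenue and a user experience. Experiences add up to a satisfaction level, and a demand function converts satisfaction into a probability of engagement. A user who disengages may come back, but friction makes this less likely.

Their algorithms apply when revenues and experiences are deterministic, known, and linearly related. The app can then calculate the user's satisfaction at all times. The difficulty that defines the bandit problem, namely that the arms are unknown, is absent. Restoring it is not a routine step, because experiences are not observed. When a user starts to visit less often, the cause is the sum of everything they have ever been shown, passed through an unknown function. Worse, a well-satisfied user behaves in the same way whatever they are shown. The app receives no information about experiences in exactly the states where it wants to keep the user. This leads to the question we address:
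\begin{quote}
\emph{Can an app learn to balance revenue and satisfaction without ever observing satisfaction, and at what cost?}
\end{quote}
We answer it with matching upper and lower bounds.

\paragraph{Learning at the classical bandit rate.}
Suppose the app knows one \emph{anchor} item whose mean experience is at least $\rho>0$. We give an efficient algorithm that sees only revenues and visit times and competes with the fully informed optimal policy (Theorem~\ref{thm:main}). On every instance with a positive \emph{gap}, its regret for large $T$ is $\tO(\sqrt{KT}/\rho)$. If content is described by $d$ features, the regret is $\tO(d\sqrt T/\rho)$. These are the rates of ordinary and linear bandits with a captive user. Friction and the shape of demand affect only lower-order terms.

The algorithm first gives the user a fixed amount of goodwill by showing the anchor. It then plays an optimistic mixture of two items until visits slow down. The time this takes is a linear measurement of the hidden effects. There are about $K^2$ pairs of items, and both a pair-by-pair analysis and the usual determinant argument lead to $K\sqrt T$. We show that successive refutations form graphs with no short cycles, so that only $\tO(K)$ of them can occur (Lemma~\ref{lem:girth}).

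\paragraph{The cost of deciding whether to keep a user satisfied.}
The app must also learn whether sustaining satisfaction pays at all. Testing the alternative damages the relationship, and the repair is costly. With the other parameters fixed, the minimax regret over instances with gap at least $\kappa$ is
\[
\tTheta\big(\sqrt T+\min\{\kappa^{-2},\,T^{2/3}\}\big).
\]
Here friction does matter. If absences last up to $D$ timesteps on average, the worst-case regret is $\tTheta(D^{1/3}T^{2/3})$ (Corollary~\ref{cor:rates} and Theorem~\ref{thm:lower}).

\paragraph{The value of measuring satisfaction.}
These lower bounds hold even if every experience is observed, so observing satisfaction does not improve the rates. The anchor is another matter. Without it, regret can be $2^{\Omega(K)}$ (Theorem~\ref{thm:anchor}), while $\tO(K/\rho^2)$ observed experiences suffice to find one.

\subsection{Related work}

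\paragraph{Bandits and disengagement.}
The model is due to \cite{CHVZ}. Their learning results concern a different protocol, with known content and a sequence of fresh users whose demand functions are adversarial. Work on abandonment and departing bandits \cite{SJ,BCLLM} also learns across many users, each of whom eventually leaves for good. Re-engagement is what allows learning within a single relationship. Slowly evolving latent satisfaction was identified as an obstacle to reinforcement learning in \cite{MMOSB}, and \cite{KMR} study how engagement can misrepresent what users want. Rebounding bandits \cite{LKLM} have a hidden state with parametric dynamics that enters the observed rewards directly. Pulick et al.\ \cite{PCBM} obtain $\tO(\sqrt T)$ regret for a single patient, with a fully observed engagement state and a logistic link. We know of no earlier regret bound with unknown effects, a hidden cumulative state and an unknown demand function.

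\paragraph{Bandits with resources.}
Satisfaction resembles a budget that can be both spent and replenished. The closest work is therefore on bandits with knapsacks \cite{BKS} and their replenishable versions \cite{KK,BCCF}. Our anchor plays the role of the null arm of Kumar and Kleinberg \cite{KK} and the safe action of \cite{PGBJ}, and our benchmark uses the linear programming relaxation standard in that literature. In all of these papers the learner observes the consumption or cost of each pull.

\paragraph{Techniques.}
Lemma~\ref{lem:girth} bounds a variant of the eluder dimension \cite{RV}. Its first part adapts the girth argument for greedy spanners \cite{ADDJS}, and its second part is the standard determinant argument \cite{DHK,APS}. Our alarm is a two-window change test in the style of \cite{KBG}, and our stopping rule borrows from regret balancing \cite{APP}. The lower bounds use the change of measure in \cite{ACFS} and the idea of costly information from partial monitoring \cite{CLS}. The exponential price of having no anchor has an analogue in control without a stabilizing controller \cite{CH}.

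\section{Modeling Content Selection with Hidden Satisfaction}
\label{sec:model}

We index the model of \cite{CHVZ} by interactions. The user's state starts at $x_0=0$, and the first interaction takes place at timestep $1$. The $n$-th interaction proceeds as follows.
\begin{enumerate}
\item The app shows a piece of content from a set $\cI$. A revenue and an experience $(r_n,e_n)\in[-1,1]^2$ are drawn afresh from a distribution that depends only on that content.
\item The user's state becomes $x_n=x_{n-1}+e_n$.
\item The user engages at the next timestep with probability $f(x_n)$, where the demand function $f$ is non-decreasing. Otherwise they return at each later timestep with probability $(1-c)f(x_n)$, where $c$ is the friction. The number of timesteps until the next interaction is the \emph{wait} $w_n\ge1$.
\item The app observes $r_n$ and $w_n$, and nothing else.
\end{enumerate}
The mean wait in state $x$ is the non-increasing function
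\[
\tau(x)=1+\frac{1-f(x)}{(1-c)f(x)} .
\]
For a set $I$ of interactions, we write $r(I)$, $w(I)$ and $\tau(I)$ for the sums of $r_n$, $w_n$ and $\tau(x_n)$ over $n\in I$.

\paragraph{Content.}
We identify each piece of content with a known vector in a compact set $\cI\subseteq[-1,1]^d$. Content $i$ has mean revenue $\ip i\alpha$ and mean experience $\ip i\mu$, for unknown $\alpha,\mu\in[-1,1]^d$. In the \emph{unstructured setting}, $d=K$ and $\cI$ is the standard basis, so the $K$ items are arbitrary. We call the general case the \emph{feature setting}. To \emph{show a mixture} is to show a random item drawn from it. We identify a mixture with its mean vector, and $p_n$ denotes the item or mixture shown at interaction $n$. Let
\[
\Rmax=\max_{i\in\cI}\ip i\alpha,\qquad
\Rsus=\max\{\ip p\alpha: p\in\operatorname{conv}\cI,\ \ip p\mu\ge0\}.
\]
Thus $\Rsus$ is the best revenue per interaction that does not erode satisfaction.

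\paragraph{Assumptions.}
There are parameters $m,D\ge1$ and $\rho\in(0,1]$ for which the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Saturation.} The function $f$ is constant on $(m,\infty)$ and on $(-\infty,-m)$. We write $\tau_+$ and $\tau_-$ for the respective mean waits.
\item \emph{Re-engagement.} For all $x$, $(1-c)f(x)\ge1/D$. In particular, $1\le\tau_+\le\tau(x)\le\tau_-\le D$.
\item \emph{Anchor.} The app knows an item $a\in\cI$ with $\ip a\mu\ge\rho$.
\item \emph{Viability.} $\Rsus\ge0$.
\end{enumerate}

\paragraph{Regret.}
Let $N(t)$ be the number of interactions in the first $t$ timesteps, and let $\Rev(t)=r([N(t)])$. Let $\OPT(t)$ be the supremum of $\E\,\Rev(t)$ over policies that know all distributions, $f$ and $c$, and also observe every experience. The regret of a learner is $\Reg(t)=\OPT(t)-\E\,\Rev(t)$. The benchmark is evaluated on its own trajectory, so the learner pays for any lasting damage it does.

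\subsection{Discussion of Modeling Choices}

Assumption (A1) is the one used for online learning in \cite{CHVZ}. It places no condition on the shape of $f$ inside $[-m,m]$. Assumption (A2) says that an absence lasts at most $D$ timesteps on average, so $D$ measures friction. The anchor could be an ad-free page or a discount, and it may lose money. Section~\ref{sec:lower} shows that neither (A2) nor (A3) can be dropped. Assumption (A4) says that the app can break even while holding satisfaction steady, as it can in the linear setting of \cite{CHVZ}.

\paragraph{On discounting.}
The discounted objective of \cite{CHVZ} equals $\sum_{t\ge1}(1-\gamma)\gamma^{t-1}\E\,\Rev(t)$. With $H=1/(1-\gamma)$, a learner therefore falls short of the optimal discounted payoff by at most $\max_{t\le T}\Reg(t)+2\gamma^T(T+H)$. The last term is $O(1)$ for $T=\lceil3H\log(2H)\rceil$. Our upper bounds hold for all $t\le T$, so they apply to the discounted problem with $H$ in place of $T$.

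\subsection{From Variable Engagement to Two Revenue Rates}

An app can sustain a satisfied user, or it can maximize revenue from a dissatisfied one. The corresponding revenues per timestep are
\[
g_+=\Rsus/\tau_+,\qquad g_-=\Rmax/\tau_-,\qquad\text{and we set } g=\max\{g_+,g_-\}\in[0,1].
\]
Let $\Delta=1/\tau_+-1/\tau_-$ be the total effect of satisfaction on the frequency of visits. The \emph{gap} of an instance is
\[
\kappa=\min\{|g_+-g_-|,\ \Delta\}.
\]
It is positive unless demand is constant or the two rates tie exactly.

The next lemma shows that no policy does much better than $g$. Write $\xi(I)=\sum_{n\in I}(e_n-\ip{p_n}\mu)$ and $Z_n=\max_{k\le n}|\xi([k])|$.

\begin{lemma}\label{lem:bench}
For every policy, every interval $I=(s,s']$ of interactions, and every $n$ and $t$,
\begin{align}
\textstyle\sum_{k\in I}\ip{p_k}\alpha&\le g_+\tau(I)+\tfrac2\rho\big((x_s-x_{s'})^++|\xi(I)|\big),\label{eq:ledger}\\
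\textstyle\sum_{k\le n}\ip{p_k}\alpha&\le g\,\tau([n])+\tfrac2\rho(m+Z_n),\label{eq:prefix}\\
t\le\E\,\tau([N(t)])&\le t+D.\label{eq:wald}
\end{align}
Consequently, $\OPT(t)\le gt+D+\frac2\rho(m+2\sqrt t)$.
\end{lemma}

\begin{proof}
The anchor is strictly feasible in the program defining $\Rsus$. By duality, there is $\eta\ge0$ with $\ip i\alpha+\eta\ip i\mu\le\Rsus$ for all $i\in\cI$. Taking $i=a$ gives $\eta\le2/\rho$. Sum this inequality over $I$, and use $\sum_{k\in I}\ip{p_k}\mu=x_{s'}-x_s-\xi(I)$ and $|I|\Rsus\le g_+\tau(I)$. This proves \eqref{eq:ledger}.

For \eqref{eq:prefix}, let $n^*\le n$ be the last index with $x_{n^*}\ge-m$, and apply \eqref{eq:ledger} to $(0,n^*]$. Each later interaction $k\le n$ has $\ip{p_k}\alpha\le\Rmax=g_-\tau(x_k)$.

The event $\{k\le N(t)\}$ is decided before interaction $k$, so $\E\,\tau([N(t)])=\E\,w([N(t)])$. The first interaction after timestep $t$ occurs at timestep $1+w([N(t)])$. By (A2), its expected time is at most $t+D$, which gives \eqref{eq:wald}. Finally, take expectations in \eqref{eq:prefix} with $n=N(t)\le t$, and use Doob's inequality $\E Z_t\le2\sqrt t$.
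\end{proof}

\section{Optimal Learning from Disengagement}
\label{sec:upper}

Let $\chi=1$ in the unstructured setting and $\chi=\sqrt d$ in the feature setting. Throughout, $\tO$ hides absolute constants and powers of $\log T$.

\begin{theorem}\label{thm:main}
Given $T,m,D,\rho$, the anchor, and a resolution $\eps\in(0,1/8]$, Algorithm~\ref{alg:main} guarantees for all $t\le T$ that
\[
\Reg(t)\le\tO\bigg(\frac{\chi\sqrt{dT}+F}{\rho}+\frac{\chi^2dD}{\rho^3}\Big(\frac m\eps+\frac1{\eps^2}\Big)\bigg)+O(\eps T)\cdot\mathbf 1[\kappa<8\eps],
\]
where $F=\min\{\sqrt{dDT},\ dD^2(m+D/\eps^2)^2\}$. The same bound holds for $gt-\E\,\Rev(t)$. For finite $\cI$, the running time is polynomial in $|\cI|$, $d$ and $T$.
\end{theorem}

Three choices of the inputs give the rates stated in the introduction.

\begin{corollary}\label{cor:rates}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There is a learner that is given only $T$, $\rho$ and the anchor, and that has the following guarantee. If $\kappa>0$ and $T$ exceeds a fixed polynomial in $d,m,D,1/\rho,1/\kappa$, its regret is $\tO(\sqrt{KT}/\rho)$ in the unstructured setting and $\tO(d\sqrt T/\rho)$ in the feature setting.
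\item For constant $m$ and $\rho$, regret $\tO((KD)^{1/3}T^{2/3})$ is achievable on all unstructured instances.
\item For constant $d,m,D,\rho$, regret $\tO(\sqrt T+\min\{\kappa_0^{-2},T^{2/3}\})$ is achievable on all instances with $\kappa\ge\kappa_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), use $8\eps=T^{-1/10}$, and use $T^{1/100}$ in place of both $m$ and $D$. These are valid bounds for large $T$. The indicator vanishes, and every term other than $\chi\sqrt{dT}/\rho$ is at most $T^{0.44}$ times a polynomial in $d$ and $1/\rho$. For (ii), use $8\eps=(KD/T)^{1/3}$; the claim is trivial if $KD>T$. For (iii), use $8\eps=\max\{\kappa_0,T^{-1/3}\}$.
\end{proof}

\subsection{The Learning Algorithm}

Regret never exceeds $2T$, so we may assume that $T\ge2$ and that $d,m,D,1/\rho,1/\eps\le T$. Let $L=\log(2T)$. Let $C_0,C_1,C_2,C_3$ be absolute constants, each sufficiently large in terms of the preceding ones. Set $\lambda=C_1L$ in the unstructured setting and $\lambda=C_1\sqrt{dL}$ in the feature setting, and define
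\begin{gather*}
\sigma=C_0\sqrt D\,L,\qquad \ell_0=\lceil100\sigma^2/\eps^2\rceil,\qquad b_0=m+\ell_0,\qquad \bar n=\lceil T/d\rceil,\\
b=b_0+C_2\big(\sqrt{\bar nL}+\lambda L/\rho\big),\qquad B=\lceil18\lambda b/\rho\rceil,\qquad
T_1=\Big\lceil C_2\Big(\frac{\lambda^2dL+\sigma^2+L/\rho^2}{\eps^2}+\frac m{\rho\eps}\Big)\Big\rceil,\\
\Phi=\min\{\sigma\sqrt{\bar n},\ D\sigma^2b_0^2L\},\qquad
\Gamma=\frac{C_3}\rho\Big(T_1+dL^3\big(\lambda bL+\Phi+Dm+DL/\rho\big)\Big).
\end{gather*}
Here $b$ is the accuracy to which the algorithm locates the hidden state, $B$ is the size of its investments in the user, and $\Gamma$ is its regret budget. Substituting the definitions shows that $\Gamma$ is bounded by the $\tO$ term of Theorem~\ref{thm:main}.

We use one standard subroutine, \textsc{UCB}, which maximizes revenue and ignores engagement. With probability $1-1/T$, for all $n\le T$, the mean revenues of its first $n$ choices sum to at least $n\Rmax-O(\sqrt{dnL})$ in the unstructured setting, and to at least $n\Rmax-O(dL\sqrt n)$ in the feature setting \cite{APS}.

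Let $\cP$ be the set of mixtures of two items whose weights are multiples of $1/T$. Some $p\in\cP$ satisfies
\begin{equation}\label{eq:pair}
\ip p\mu\ge0\qquad\text{and}\qquad\ip p\alpha\ge\Rsus-2/T .
\end{equation}
Indeed, $\Rsus$ is attained on the boundary of the planar set $\operatorname{conv}\{(\ip i\mu,\ip i\alpha):i\in\cI\}$, and hence by a mixture of two items. We round its weights in favor of the item with the larger mean experience.

\begin{algorithm}[ht]
\caption{Content selection with hidden satisfaction.}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Stage 1.} Run \textsc{UCB} until its set of interactions $I_1$ has $w(I_1)\ge T_1$. Set $\hat g=r(I_1)/w(I_1)$.
\State \textbf{Stage 2.} Run \textsc{Sustain} until it halts, or until the set $J$ of its interactions so far satisfies
\[r(J)<(\hat g-2\eps)\,w(J)-2\Gamma .\]
\State \textbf{Stage 3.} Run a fresh copy of \textsc{UCB}.
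\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Sustain}.}
\label{alg:sustain}
\begin{algorithmic}[1]
\State $\cR\gets\{\alpha'\in[-1,1]^d:|\ip i{\alpha'}|\le1\text{ for all }i\in\cI\}$ and $\Theta\gets\{\theta'\in[-1/\rho,1/\rho]^d:\ip a{\theta'}=1\}$.
\While{$\cR$ and $\Theta$ are nonempty} \Comment{each iteration is a \emph{phase}}
\State Choose $(p,\tilde\alpha,\tilde\theta)\in\cP\times\cR\times\Theta$ to maximize $V=\ip p{\tilde\alpha}$ subject to $\ip p{\tilde\theta}\ge0$.
\State \emph{Deposit:} show the anchor $B$ times, or $\lceil2T_1/\rho\rceil+B$ times in the first phase.
\State \emph{Trial:} show $p$ repeatedly. After $n$ showings with total revenue $S$, end the trial upon any of:
\Statex \hspace{3.5em}\emph{alarm:} for some $\ell\le n$, $\sqrt{\text{sum of its last $\ell$ waits}}-\sqrt{\text{sum of its first $\ell$ waits}}>2\sigma$;
\Statex \hspace{3.5em}\emph{shortfall:} $nV-S\ge B$;
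\Statex \hspace{3.5em}\emph{timeout:} $n=\bar n$.
\If{there was a shortfall}
\State $\cR\gets\cR\cap\{\alpha':|n\ip p{\alpha'}-S|\le b\}$.
\EndIf
\If{this trial and the previous trial both ended with an alarm}
\State $\Theta\gets\Theta\cap\{\theta':|B+n\ip p{\theta'}|\le4b/\rho\}$.
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

Stage 1 estimates what the app can earn by ignoring satisfaction. Stage 2 tries to sustain the user, and gives up if it falls behind that estimate. The set $\cR$ holds candidates for $\alpha$. The set $\Theta$ holds candidates for
\[
\theta=\mu/\ip a\mu ,
\]
which measures experiences in units of the anchor. The choice of $(p,\tilde\alpha,\tilde\theta)$ is always feasible, since one may take $p=a$. It requires two linear programs for each $p\in\cP$, which gives the claimed running time.

\subsection{Turning Alarms into Measurements}

The first $T$ timesteps contain at most $T$ interactions, so all statements below concern interactions in $[T]$. The next lemma is proved in Appendix~\ref{app:clean}.

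\begin{lemma}\label{lem:clean}
With probability $1-O(1/T)$, the following hold for all intervals $I\subseteq[T]$ and all $n\le T$:
\begin{enumerate}[label=(E\arabic*)]
\item Both $|\xi(I)|$ and $|r(I)-\sum_{k\in I}\ip{p_k}\alpha|$ are at most $C_0\sqrt{|I|L}$.
\item $|\sqrt{w(I)}-\sqrt{\tau(I)}|\le\sigma$. In particular, every wait is at most $4\sigma^2$.
\item Each run of \textsc{UCB} earns at least $n\Rmax-C_0\lambda\sqrt{dLn}$ in its first $n$ interactions.
\end{enumerate}
\end{lemma}

We call this the \emph{clean event}, and we record two consequences of (E1). By the choice of $b$, both errors in (E1) are at most $b$ when $|I|\le B+\bar n$. Also, $k$ consecutive showings of the anchor raise the state by at least
\begin{equation}\label{eq:anchor}
\rho k-C_0\sqrt{kL}\ \ge\ \begin{cases}\rho k/2&\text{if }k\ge4C_0^2L/\rho^2,\\-b&\text{for every }k.\end{cases}
\end{equation}

An alarm compares the end of a trial with its beginning, when the user is known to be satisfied. It therefore needs no estimate of $f$. The next lemma shows that it locates the state to within $O(b)$.

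\begin{lemma}\label{lem:alarm}
Suppose that $\Delta\ge\eps$ and the clean event holds. Consider the first $n$ interactions of a trial of $p$. Let $y_0$ be the state after the deposit, let $y_1,\dots,y_n$ be the subsequent states, and let $\nu=\ip p\mu$.
\begin{enumerate}[label=(\roman*)]
\item We have $y_0\ge16b$, and $y_k\ge-b_0$ for all $k\le n$.
\item If $s\le n$ is the first index with $y_s\le m$, then $\nu\le-1/b$, $s>3n/4$, and $y_n\le2b$.
\item An alarm at step $n$ implies that such an index $s$ exists.
\end{enumerate}
Moreover, $\alpha\in\cR$ and $\theta\in\Theta$ at all times.
\end{lemma}

\begin{proof}
(i) We use induction on phases. The last $B$ showings of the deposit start from a state of at least $-b$. In the first phase this follows from \eqref{eq:anchor}, since Stage 1 has at most $T_1$ interactions. In later phases it follows from the previous trial. Hence $y_0\ge-b+\rho B-b\ge16b$, and the first $\ell_0$ states of the trial exceed $m$.

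Suppose that $y_k<-m-\ell_0$. Then the $\ell_0$ preceding states all belong to the trial and lie below $-m$. The map $u\mapsto u^{-2}$ is $2$-Lipschitz on $[1,\infty)$, so $\sqrt{\tau_-}-\sqrt{\tau_+}\ge\Delta/2$. By (E2), the alarm statistic at step $k-1$ with $\ell=\ell_0$ was at least $\sqrt{\ell_0}\,\eps/2-2\sigma\ge3\sigma$. The trial would already have ended, which is a contradiction.

(ii) By (E1) and $y_s\le m\le b$, we have $s\nu\le-(y_0-2b)$. Thus $\nu\le-14b/\bar n\le-1/b$. Similarly, $y_n\ge-b$ gives $n\nu\ge-(y_0+2b)$. It follows that $s/n\ge(y_0-2b)/(y_0+2b)\ge7/9$. Finally, $y_n\le y_s+(n-s)\nu+b\le2b$.

(iii) If all states exceed $m$, both windows have total mean wait $\ell\tau_+$. By (E2), the statistic is then at most $2\sigma$.

For the last claim, updates to $\cR$ retain $\alpha$ by (E1). A phase that updates $\Theta$ begins and ends at an alarm. By (i)--(iii), it begins and ends in $[-b,2b]$. Therefore $|B\ip a\mu+n\ip p\mu|\le3b+b$. Dividing by $\ip a\mu\ge\rho$ shows that $\theta$ is retained.
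\end{proof}

\subsection{Bounding the Number of Refutations}

Every phase costs one deposit, so we need the number of phases to be small. At each update, the optimistic guess satisfied all earlier measurements but misses the new one by about $\lambda$ times its accuracy. The following lemma limits how often this can happen. The size of $\lambda$ is the important point, because deposits are proportional to it.

\begin{lemma}\label{lem:girth}
There is an absolute constant $C$ with the following property. Let $Q\ge2$, and let $u_1,\dots,u_M$ and $z_1,\dots,z_M$ be vectors in $[-Q,Q]^d$ such that
\[
|\ip{u_l}{z_k}|\le1\quad\text{for all }l<k,\qquad\ip{u_k}{z_k}\ge\lambda\quad\text{for all }k .
\]
\begin{enumerate}[label=(\alph*)]
\item If each $u_k$ has at most two nonzero coordinates and $\lambda\ge C\log(dQ)$, then $M=O(d\log^3(dQ))$.
\item If $\lambda\ge C\sqrt{d\log(dQ)}$, then $M=O(d\log(dQ))$.
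\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $G=\lceil C'\log(dQ)\rceil\ge4$ for a large constant $C'$, and take $C$ large enough that $\lambda\ge700G$. Define the symmetric polytopes and their coordinate widths
\[
P_k=\{z\in[-Q,Q]^d:|\ip{u_l}z|\le1\text{ for all }l\le k\},\qquad h_k(j)=\max_{z\in P_k}z(j).
\]
Then $z_k\in P_{k-1}$. Each $h_k(j)$ is non-increasing in $k$ and lies in $[1/(2Q),Q]$. Let $\hat h_k(j)$ be $h_k(j)$ rounded up to an integer power of $1+1/G$. A \emph{vertex} is a pair consisting of a coordinate $j$ and a possible value of $\hat h_k(j)$. There are $U=O(dG\log Q)$ vertices. Call step $k$ \emph{stable} if $\hat h_k=\hat h_{k-1}$. At most $U$ steps are not stable.

\emph{Stable steps are balanced.} Let $k$ be stable, and let $j,j'$ be the nonzero coordinates of $u_k$. Define their weights $\omega=|u_k(j)|\hat h_k(j)$ and $\omega'=|u_k(j')|\hat h_k(j')$, ordered so that $\omega\ge\omega'$. If there is only one nonzero coordinate, put $\omega'=0$. Since $\lambda\le\ip{u_k}{z_k}\le\omega+\omega'$, we have $\omega\ge G$. Evaluating the $k$-th constraint at a point of $P_k$ that attains $h_k(j)$ gives $(1-1/G)\omega\le1+\omega'$. Hence $\omega'\ge(1-2/G)\omega>0$, and
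\begin{equation}\label{eq:balance}
\omega/\omega'\le1+4/G\le2 .
\end{equation}
Regard step $k$ as an edge between the vertices $(j,\hat h_k(j))$ and $(j',\hat h_k(j'))$. Give it the color $s$ for which $2^s\le\omega<2^{s+1}$. There are $O(\log Q)$ colors.

\emph{No color contains a cycle of length at most $G$.} Suppose that color $s$ does, where two parallel edges count as a cycle. Let $k$ be the latest edge of the cycle, with coordinates $j$ and $j'$. Choose $z^*\in P_k$ with $z^*(j)=h_k(j)$. Stability gives $|z_k(j)|\le2z^*(j)$. Therefore the vector $y=z_k-\frac{z_k(j)}{z^*(j)}z^*$ satisfies
\[
y(j)=0,\qquad|\ip{u_l}y|\le3\ \text{ for all }l<k,\qquad\ip{u_k}y\ge\lambda-2 .
\]
Give each vertex $v=(q,\hat h)$ the value $t_v=|y(q)|/\hat h$. Let $l<k$ be an edge of the cycle with endpoints $v,v'$, in either order, and corresponding weights $\omega_v,\omega_{v'}$. Then $\omega_{v'}t_{v'}\le\omega_vt_v+3$. Both weights are at least $2^{s-1}$, so \eqref{eq:balance} gives
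\[
t_{v'}\le(1+4/G)\,t_v+6\cdot2^{-s}.
\]
The endpoint of edge $k$ with coordinate $j$ has value $0$. Following the rest of the cycle, its other endpoint has value at most $6e^4G\,2^{-s}$. Thus $|\ip{u_k}y|=|u_k(j')y(j')|\le12e^4G<\lambda-2$, which is a contradiction.

\emph{Counting.} A graph with $U$ vertices and at least $2U$ edges has a subgraph of minimum degree $3$, and therefore a cycle of length $O(\log U)$. This length is at most $G$ when $C'$ is large. So each color has fewer than $2U$ edges, and $M=O(U\log Q)=O(d\log^3(dQ))$.

(b) Let $M_0=\lceil C'd\log(dQ)\rceil$, and take $C$ large enough that $\lambda^2\ge d+M_0$. Suppose that $M\ge M_0$. Put $A_k=Q^{-2}\mathrm{Id}+\sum_{l\le k}u_lu_l^\top$. For $k\le M_0$ we have $z_k^\top A_{k-1}z_k\le d+M_0\le\lambda^2$. Cauchy--Schwarz then gives $u_k^\top A_{k-1}^{-1}u_k\ge1$, so $\det A_k\ge2\det A_{k-1}$. Bounding the determinant by the trace yields $2^{M_0}\le(1+M_0Q^4)^d$, which is false for large $C'$.
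\end{proof}

\begin{lemma}\label{lem:phases}
If $\Delta\ge\eps$ and the clean event holds, there are $O(dL^3)$ phases.
\end{lemma}

\begin{proof}
For each update of $\Theta$, set $u=\rho np/(8b)$ and $z=\tilde\theta-\theta$. Both $\tilde\theta$ and $\theta$ satisfy all earlier constraints, so $|\ip{u'}z|\le1$ for every earlier vector $u'$. Also $\ip p{\tilde\theta}\ge0$ and $n\ip p\theta\le4b/\rho-B$, so $\ip uz\ge(18\lambda-4)/8\ge\lambda$. By Lemma~\ref{lem:girth} with $Q=2T$, there are $O(dL^3)$ such updates. We use part (a) in the unstructured setting, where $p$ has at most two nonzero coordinates, and part (b) otherwise.

The same argument bounds the number of shortfalls, using $u=np/(2b)$ and $z=\tilde\alpha-\alpha$, for which $\ip uz\ge(B-b)/(2b)\ge\lambda$. There are at most $d$ timeouts. Any other completed phase is either the first phase or directly follows a shortfall or a timeout.
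\end{proof}

\subsection{Bounding the Regret}

It remains to account for the visits lost while the user is dissatisfied. Define the \emph{excess wait} of a set of interactions as $X(I)=\tau(I)-|I|\tau_+\ge0$.

\begin{lemma}\label{lem:excess}
Suppose that $\Delta\ge\eps$. With probability $1-O(1/T)$, the clean event holds and so do the following.
\begin{enumerate}[label=(\roman*)]
\item Every initial segment $I$ of a trial has $X(I)/\tau_+=O(bL+\Phi)$.
\item Every deposit $I$ has $X(I)\le\frac2\rho X(I')+O\big(\frac D\rho(m+L/\rho)\big)$, where $I'$ is the preceding trial, or $I'=I_1$ in the first phase.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:excess}. A trial cannot lose much time without causing an alarm, which gives the first bound in $\Phi$. The second bound is what removes friction from the leading term. If experiences have low variance, the state crosses the region of falling demand almost deterministically. If they have high variance, it cannot visit that region often before it dips low enough to cause an alarm.

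From now on, we include the conclusions of Lemma~\ref{lem:excess} in the clean event.

\begin{proposition}\label{prop:sustain}
If $\Delta\ge\eps$ and the clean event holds, then \textsc{Sustain} never halts on its own, and every initial segment $J$ of Stage 2 satisfies $|r(J)-g_+\tau(J)|\le\Gamma$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:alarm}, $\alpha\in\cR$ and $\theta\in\Theta$. So the loop continues, and \eqref{eq:pair} gives $V\ge\Rsus-2/T$ in every phase. Write
\[
g_+\tau(J)-r(J)=\big(|J|\Rsus-r(J)\big)+g_+X(J).
\]
Each showing of the anchor contributes at most $2$ to the first term. Each trial contributes at most $B+4$, by the shortfall rule. By Lemma~\ref{lem:phases}, the first term is $O(T_1/\rho+dL^3B)$.

For the second term, (E2) gives $X(I_1)\le\tau(I_1)=O(T_1)$. Since $g_+\le1/\tau_+$, Lemmas~\ref{lem:phases} and~\ref{lem:excess} yield
\[
g_+X(J)=O\Big(\frac1\rho\Big(T_1+dL^3\big(bL+\Phi+Dm+DL/\rho\big)\Big)\Big).
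\]
The two terms sum to at most $\Gamma$.

For the other direction, Stage 2 starts in a state in $[-T_1,T_1]$. By \eqref{eq:anchor} and Lemma~\ref{lem:alarm}(i), its states never fall below $-T_1-2b$. Hence \eqref{eq:ledger} and (E1) give $r(J)-g_+\tau(J)\le O((T_1+b+\sqrt{TL})/\rho)\le\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the \emph{loss} of a set $I$ of interactions as $g\tau(I)-r(I)$. By \eqref{eq:wald}, $gt-\E\,\Rev(t)$ is at most the expected loss of $[N(t)]$. By Lemma~\ref{lem:bench}, $\OPT(t)\le gt+O(\Gamma)$. It thus suffices to bound this expected loss. The loss never exceeds $T(D+1)$, so the complement of the clean event contributes $O(D)$. Assume the clean event from now on. By (E2), $\tau([N(t)])=O(T+\sigma^2)$.

\emph{Stage 1.} Here $|I_1|\le T_1\le w(I_1)\le T_1+4\sigma^2$, so every initial segment has loss $O(T_1)$. We have $|I_1|\Rmax\ge g_-\tau(I_1)$ and $|w(I_1)-\tau(I_1)|=O(\sigma\sqrt{T_1})$. Bound $r(I_1)$ from below by (E3), and from above by \eqref{eq:prefix} and (E1). By the choice of $T_1$, this gives
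\[
g_--\eps\le\hat g\le g+\eps .
\]

\emph{The stopping rule.} By (E2), $|w(J)-\tau(J)|\le2\sigma\sqrt{\tau(J)}+\sigma^2\le\eps\tau(J)+\Gamma$. Since $|\hat g-2\eps|\le1$, the threshold in Stage 2 satisfies
\begin{equation}\label{eq:threshold}
(g_--4\eps)\tau(J)-3\Gamma\ \le\ (\hat g-2\eps)w(J)-2\Gamma\ \le\ g\tau(J)-\Gamma .
\end{equation}
A single interaction changes $r(J)$ by at most $1$ and $\tau(J)$ by at most $D$. So every initial segment $J$ of Stage 2, including the whole stage, has
\begin{equation}\label{eq:floor}
r(J)\ge(g_--4\eps)\tau(J)-4\Gamma .
\end{equation}
By (E3), every initial segment $I$ of Stage 3 has
\begin{equation}\label{eq:stage3}
r(I)\ge g_-\tau(I)-O(\Gamma).
\end{equation}
None of these inequalities requires $\Delta\ge\eps$. We now distinguish three cases.

\emph{Case 1: $\Delta\ge\eps$ and $g=g_+$.} By Proposition~\ref{prop:sustain} and \eqref{eq:threshold}, Stage 2 never ends, and its loss is at most $\Gamma$.

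\emph{Case 2: $\Delta\ge\eps$ and $g=g_-\ge g_++8\eps$.} Combining \eqref{eq:floor} with $r(J)\le g_+\tau(J)+\Gamma$ gives $4\eps\tau(J)\le5\Gamma$. By \eqref{eq:floor}, Stage 2 then loses at most $9\Gamma$. By \eqref{eq:stage3}, Stage 3 loses $O(\Gamma)$.

\emph{Case 3: neither of the above.} Then $\kappa<8\eps$. Moreover $g\le g_-+\eps$, because either $g=g_-$, or $\Delta<\eps$ and $g_+\le\Rmax/\tau_+\le g_-+\Delta$. By \eqref{eq:floor} and \eqref{eq:stage3}, Stages 2 and 3 lose at most $5\eps\,\tau([N(t)])+O(\Gamma)=O(\eps T+\Gamma)$.
\end{proof}

\section{Analyzing the Value of Observing Satisfaction}
\label{sec:lower}

We now ask what an app would gain from observing experiences, for example through surveys.

\subsection{Observing Satisfaction Does Not Improve the Rates}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $K_0$ such that the following hold for every learner, even one that observes every experience.
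\begin{enumerate}[label=(\alph*)]
\item Let $K\ge K_0$, $\rho\le1/2$ and $T\ge K/\rho^2$. Some unstructured instance with $m=1$, $D=4$ and $\kappa\ge1/4$ has $\Reg(T)=\Omega(\sqrt{KT}/\rho)$.
\item Let $D\ge4$ and $(D/T)^{1/3}\le\kappa_0\le c_0$. Some instance with two known deterministic items, $m=\rho=1$ and $\kappa\ge\kappa_0$ has $\Reg(T)=\Omega(D/\kappa_0^2)$.
\end{enumerate}
\end{theorem}

Part (a) matches the unstructured bound of Corollary~\ref{cor:rates}(i) in $K$, $T$ and $\rho$. In the feature setting, $d\sqrt T$ is already necessary for a captive user \cite{DHK}. Part (b) with $\kappa_0=(D/T)^{1/3}$ gives $\Omega(D^{1/3}T^{2/3})$, which matches Corollary~\ref{cor:rates}(ii) in $D$ and $T$. In particular, regret is linear when $D$ is proportional to $T$, so some bound on absences is needed. Together, the two parts match Corollary~\ref{cor:rates}(iii).

The proof is in Appendix~\ref{app:lower}. The idea behind (b) is that the app can learn how often a dissatisfied user visits only by making the user dissatisfied. It needs about $D/\kappa_0^2$ such visits. If it then decides to sustain the user, each of those visits has cost it a constant.

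\subsection{One Certified Item Is Necessary}

\begin{theorem}\label{thm:anchor}
Suppose that experiences are hidden, and that the learner is told that an anchor exists but not which item it is. For every such learner, some deterministic unstructured instance with $m=\rho=1$, $D=2$ and $\kappa=1/2$ has
\[
\Reg(T)\ge\tfrac14\big(\min\{T,\,2^{K/4-1}\}-2\big).
\]
\end{theorem}

\begin{proof}
Every item earns revenue $1$. A uniformly random item $j$ has experience $+1$, and all other items have experience $-1$. Let $c=0$, and let $f=1$ on $[0,\infty)$ and $f=1/2$ elsewhere. Then $\OPT(T)=T$, so the regret is the expected number of timesteps without an interaction.

Consider a reference run in which the user always engages with probability $1/2$. This run is independent of $j$. Say that an item \emph{leads} at $n\ge1$ if it makes up at least half of the first $n$ showings. The true run can be coupled to agree with the reference run until $j$ first leads, because the state is negative until then.

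If three distinct items first lead at $n_1\le n_2\le n_3$, then $n_3\ge(n_1+n_2+n_3)/2$, and so $n_3\ge2n_1$. Hence at most $2+2\log_2t$ items lead within the first $t$ interactions. This number is at most $K/2$ when $t\le2^{K/4-1}$. At each timestep $2\le t\le2^{K/4-1}$, the state is therefore negative with probability at least $1/2$, and the user is absent with probability at least $1/4$.
\end{proof}

A short survey removes this obstacle. Show each item $O(L/\rho^2)$ times and observe those experiences. With probability $1-1/T$, the item with the highest average is an anchor with margin $\rho/2$. The survey moves the state by $O(KL/\rho^2)$, which only increases $m$ by that amount, and it has loss $O(DKL/\rho^2)$. The guarantee of Corollary~\ref{cor:rates}(i) then holds with no further observations of satisfaction.

\section{Discussion}

An app that knows one pleasing item can learn everything else it needs from revenues and visit times. Its regret has the same order as that of an app that observes satisfaction exactly. On instances with a positive gap, it is also the classical bandit rate, and friction affects only how long it takes for this rate to apply.

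Several questions remain. We have not determined whether the factor $K^{1/3}$ in the worst-case bound is necessary, and we have not optimized the logarithms or the lower-order terms. Our measurements rely on satisfaction being a one-dimensional sum. If satisfaction has several components, an alarm does not reveal which of them ran out, and if memory fades, deposits do not keep their value. Finally, the algorithm responds to absences with better content. A user who understands this has a reason to stay away on purpose, and it would be interesting to know what can be learned from such a user.

\appendix

\section{Omitted Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:clean}}
\label{app:clean}

Property (E1) follows from the Azuma--Hoeffding inequality and a union bound over the at most $T^2$ intervals. Property (E3) follows from (E1) and the stated guarantee of \textsc{UCB}.

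For (E2), truncate every wait at $W=\lceil4DL\rceil$. By (A2), each wait exceeds $W$ with conditional probability at most $(2T)^{-4}$. So truncation changes no wait, except with probability at most $T^{-3}$. It changes each conditional mean by at most $D(2T)^{-4}$, and hence their sum by at most $1$.

A random variable $Y\in[0,1]$ satisfies $\E e^{sY}\le\exp((s+s^2)\E Y)$ for $|s|\le1$. Apply this conditionally to the truncated waits divided by $W$, with $s=\pm2^{-j}$ for $0\le j\le\lceil\log_2T\rceil$. Markov's inequality for the resulting supermartingales and a union bound show that, with probability $1-O(1/T)$,
\[
|w(I)-\tau(I)|\le2^{-j}\tau(I)+O(2^jWL)\qquad\text{for all $I$ and $j$.}
\]
Since $\tau(I)\le TD$, optimizing over $j$ gives $|w(I)-\tau(I)|=O(\sqrt{\tau(I)WL}+WL)$. Now use the inequality
\[
|\sqrt w-\sqrt\tau|\le\min\big\{|w-\tau|/\sqrt\tau,\ \sqrt{|w-\tau|}\big\},
\]
taking the first bound if $\tau(I)\ge WL$ and the second otherwise. The result is $O(\sqrt{WL})=O(\sqrt D\,L)$. \qed

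\subsection{Proof of Lemma~\ref{lem:excess}}
\label{app:excess}

\paragraph{Two facts about trials.}
Condition on the history before a trial. Its experiences are an initial segment of an i.i.d.\ sequence in $[-1,1]$, with mean $\nu$ and second moment $v$. The following two statements hold with conditional probability $1-O(T^{-2})$. By a union bound, they hold for all trials with probability $1-O(1/T)$.
\begin{enumerate}[label=(F\arabic*)]
\item Any $\ell$ consecutive experiences of the trial sum to at most $\nu\ell+O(\sqrt{v\ell L}+L)$.
\item If $\nu\le0$ and $v>0$, the state visits $[-b_0,m]$ at most $O(b_0^2L/v)$ times before it first falls below $-b_0$.
\end{enumerate}
Statement (F1) is Bernstein's inequality with a union bound. For (F2), let $\psi(y)=((m+1-y)^+)^2$. This function is convex and non-increasing, so $\E\,\psi(y+e)\ge\psi(y+\nu)\ge\psi(y)$ for all $y$. When $y\le m$,
\[
\E\,\psi(y+e)=\psi(y)-2(m+1-y)\nu+v\ge\psi(y)+v .
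\]
Up to and including the first step below $-b_0$, we have $\psi\le(m+b_0+2)^2\le9b_0^2$. By optional stopping, the expected number of visits is at most $9b_0^2/v$ from any starting point. By Markov's inequality and the strong Markov property, each further block of $\lceil18b_0^2/v\rceil$ visits is completed with conditional probability at most $1/2$. Taking $O(L)$ blocks proves (F2).

Assume (F1), (F2) and the event of Lemma~\ref{lem:clean}.

\paragraph{Proof of (i).}
Let $n=|I|$, and use the notation of Lemma~\ref{lem:alarm}. If all states exceed $m$, then $X(I)=0$. Otherwise, let $s$ be the first index with $y_s\le m$, and put $\ell=n-s$. Only steps $s,\dots,n$ have any excess. By Lemma~\ref{lem:alarm}(ii), $\ell<s$, so the first $\ell$ steps have total mean wait $\ell\tau_+$.

If $\ell\ge1$, there was no alarm at step $n-1$ with window length $\ell$. By (E2), steps $s,\dots,n-1$ thus have total mean wait at most $(\sqrt{\ell\tau_+}+4\sigma)^2$. Step $n$ adds an excess of at most $D\le\sigma^2$. For every $\ell\ge0$, we obtain
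\begin{equation}\label{eq:excess}
X(I)/\tau_+\le8\sigma\sqrt\ell+17\sigma^2 .
\end{equation}
Since $\ell\le\bar n$ and $\sigma^2\le b$, this is $O(b+\sigma\sqrt{\bar n})$.

It remains to prove the bound $O(bL+D\sigma^2b_0^2L)$. Recall from Lemma~\ref{lem:alarm} that $\nu\le-1/b$ and that the state stays at or above $-b_0$.

If $v>\sigma^{-2}$, then (F2) shows that only $O(\sigma^2b_0^2L)$ steps have any excess. Each contributes at most $D$, as required.

If $v\le\sigma^{-2}$, then (F1) gives
\[
-2b_0\le y_n-y_s\le-\ell/b+O(\sqrt{\ell L}/\sigma+L).
\]
As $L\le b_0$, it follows that $\sqrt\ell=O(\sqrt{bb_0}+b\sqrt L/\sigma)$. Thus $\sigma\sqrt\ell=O(\sigma^2b_0+b\sqrt L)$, and \eqref{eq:excess} gives the required bound.

\paragraph{Proof of (ii).}
Suppose that the deposit starts in state $x$, and let $h=(-m-x)^+$. The block $I'$ started in a non-negative state, and the state moves by at most $1$ per interaction. So at least $h$ interactions of $I'$ ended below $-m$, which gives $h(\tau_--\tau_+)\le X(I')$.

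By \eqref{eq:anchor}, the state exceeds $m$ after $k$ showings of the anchor whenever $k>2(h+2m)/\rho+4C_0^2L/\rho^2$. Each earlier showing has excess at most $\tau_--\tau_+\le D$. Therefore
\[
X(I)\le\tfrac2\rho\,h(\tau_--\tau_+)+D\big(4m/\rho+4C_0^2L/\rho^2\big),
\]
which proves (ii). \qed

\section{Omitted Proofs for Section~\ref{sec:lower}}
\label{app:lower}

In both constructions, $f=1$ on $[0,\infty)$ and $f$ is constant on $(-\infty,0)$. In particular, $\tau_+=1$. The anchor earns revenue $0$, and every other item, called an \emph{ad}, earns revenue $1$. Call interaction $n$ \emph{low} if $x_n<0$ and \emph{high} otherwise. Let $N=N(T)$, and let $n^*\le N$ be the last index with $x_{n^*}\ge0$, possibly $n^*=0$.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $c=0$ and $f=1/4$ on $(-\infty,0)$, so that $\tau_-=4$. The anchor has experience exactly $\rho$. The $K-1$ ads have experiences in $\{-1,1\}$ with mean $-\rho$, except for one ad $j$, whose mean is $-\rho+\delta$. Here $\delta=c_1\sqrt{K/T}\le c_1\rho$ for a small constant $c_1$. Then
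\[
g_+=\Rsus=\frac\rho{2\rho-\delta}\ge\frac12+\frac\delta{4\rho},\qquad g_-=\frac14,\qquad\Delta=\frac34 .
\]

\paragraph{The informed policy.}
Show ad $j$ when the state is at least $1$, and show the anchor otherwise. The state stays non-negative, so there are $T$ interactions. Both items satisfy $\ip i\alpha=\Rsus-\ip i\mu/(2\rho-\delta)$. The expected revenue is therefore $T\Rsus-\E x_T/(2\rho-\delta)$. After the last showing of the anchor, the state is at most $2$ and the drift is negative, so $x_T\le2+2Z_T$. Hence
\[
\OPT(T)\ge\frac T2+\frac{\delta T}{4\rho}-O\big(\sqrt T/\rho\big).
\]

\paragraph{The learner.}
Let $S_j$ be the number of showings of ad $j$ in the first $T$ timesteps. Let $S$ be the number of ads among the first $n^*$ interactions. Then $0\le x_{n^*}\le\rho(n^*-2S)+\delta S_j+Z_T$. Every later interaction earns at most $1$ and has mean wait $4$. So $\Rev(T)\le\tau([N])/2+(\delta S_j+Z_T)/(2\rho)$, and \eqref{eq:wald} gives
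\[
\E\,\Rev(T)\le\frac T2+\frac{\delta\,\E S_j}{2\rho}+O\big(\sqrt T/\rho\big).
\]
In the instance where all ads have mean $-\rho$, some ad $j$ has $\E S_j\le T/(K-1)$. The KL divergence from that instance to the one where $j$ is special is $O(\delta^2T/K)=O(c_1^2)$. For small $c_1$ and large $K$, Pinsker's inequality then gives $\E S_j\le T/4$ when $j$ is special. The regret on that instance is at least $(c_1\sqrt K/8-O(1))\sqrt T/\rho$, which proves the claim for $K\ge K_0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

The anchor has experience $+1$, and a single ad has experience $-1$. Let $\delta=5\kappa_0\le1/2$. We define two instances, labeled $+$ and $-$. In them, $f=1-(1\pm\delta)/D$ on $(-\infty,0)$, and $c$ is chosen so that $(1-c)f=1/D$ there. Then $\tau_-=2\pm\delta$, $g_+=1/2$ and $g_-=1/(2\pm\delta)$. Both instances have $\kappa\ge\delta/5=\kappa_0$.

The instances differ only in the probability of disengaging after a low interaction. Each such observation has KL divergence at most $13\delta^2/D$. Let $n_0=\lfloor D/(110\delta^2)\rfloor$. Since $T\ge125D/\delta^3$, we have $n_0\le\delta T/10^4$. Let $E$ be the event that at least $n_0$ low interactions occur in the first $\lfloor T/2\rfloor$ timesteps. It is determined by the learner's randomness and the waits after the first $n_0$ low interactions. Pinsker's inequality gives $|\Pr_+(E)-\Pr_-(E)|\le1/4$. Hence either $\Pr_+(E)\ge1/2$ or $\Pr_-(E^c)\ge1/4$.

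Let $\ell$ and $\ell'$ count the low interactions in $(0,n^*]$ and $(n^*,N]$, respectively. At most half of the first $n^*$ showings are ads, so in both instances
\begin{equation}\label{eq:lbrev}
\Rev(T)\le n^*/2+\ell' .
\end{equation}

\paragraph{The case $\Pr_+(E)\ge1/2$.}
Consider instance $+$. Alternating the anchor and the ad gives $\OPT(T)\ge(T-1)/2$. We have $\tau([N])=n^*+(1+\delta)\ell+(2+\delta)\ell'$. Thus \eqref{eq:lbrev} and \eqref{eq:wald} give
\[
\Reg(T)\ge\tfrac12\E[\ell+\delta\ell']-D .
\]
Let $N'\le T$ be the number of interactions in the timesteps $(\lfloor T/2\rfloor,T]$. On $E$, either a high interaction follows the $n_0$-th low one by time $T$, so that $\ell\ge n_0$, or none does, so that $\ell'\ge N'$. In both cases $\ell+\delta\ell'\ge n_0N'/T$.

Given any history up to timestep $\lfloor T/2\rfloor$, the next interaction takes at most $D$ timesteps to arrive in expectation, and every later mean wait is at most $2+\delta$. So the conditional mean of $N'$ is at least $(T/2-D)/(2+\delta)\ge T/8$. Therefore $\Reg(T)\ge n_0/32-D$.

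\paragraph{The case $\Pr_-(E^c)\ge1/4$.}
Consider instance $-$. Always showing the ad gives $\OPT(T)\ge T/(2-\delta)$, by \eqref{eq:wald}. Let $h$ be the number of high interactions, so that $\tau([N])=h+(2-\delta)(\ell+\ell')$. By \eqref{eq:lbrev},
\[
\Rev(T)\le\frac h2+\ell+\ell'\le\frac{\tau([N])}{2-\delta}-\frac{\delta h}4 .
\]
On $E^c$, the number $h$ plus the waits after the first $n_0$ low interactions is at least $\lfloor T/2\rfloor$. Those waits have expected sum at most $2n_0$. Hence $\E h\ge\lfloor T/2\rfloor/4-2n_0\ge T/10$, and $\Reg(T)\ge\delta T/40-D\ge n_0-D$.

In both cases the regret is at least $n_0/32-D$. This is $\Omega(D/\kappa_0^2)$ when $c_0$ is sufficiently small. \qed

\end{document}
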